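# The Limit Law of Training-Conditional Coverage in High-Dimensional Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The training-conditional coverage of split conformal prediction follows a Beta law, which tells the user how to reach a target coverage with prescribed confidence. Full conformal prediction and Jackknife+ avoid sample splitting, but no corresponding law has been available when the dimension is proportional to the sample size. We derive this law for smooth, strongly convex M-estimators. The covariates are sub-Gaussian with possibly dependent coordinates, and no linear model is assumed. The coverage is asymptotically normal with variance $(\alpha(1-\alpha)+\chi_n)/n$, where $\chi_n\ge0$ is explicit. In proportional dimension, $\chi_n$ is bounded away from zero for the usual losses, and it can be arbitrarily large for ridge regression. The split conformal calibration is therefore invalid for these methods. We estimate $\chi_n$ consistently without additional refits, and obtain prediction sets whose coverage exceeds $1-\alpha$ with probability tending to exactly $1-\delta$.

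## 1 Introduction

A prediction set $\hat C$ is usually built once, from data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, and then applied to many test points $(x_0,y_0)$. What its user experiences is the training-conditional coverage
$$\mathrm{cov}=\mathbb P\{y_0\in\hat C(x_0)\mid\mathcal D\}.$$
Suppose split conformal prediction thresholds at the $k$-th smallest of $n$ continuously distributed calibration scores. Then $\mathrm{cov}\sim\mathrm{Beta}(k,n+1-k)$ [Vovk, 2012]. For $k\approx n(1-\alpha)$, this is approximately normal with variance $\alpha(1-\alpha)/n$. One can read off the rank that gives the probably approximately correct (PAC) guarantee $\mathbb P\{\mathrm{cov}\ge1-\alpha\}\ge1-\delta$.

Holding out data is costly when the dimension $p$ is comparable to $n$. Full conformal prediction [Vovk et al., 2005] and Jackknife+ [Barber et al., 2021] use each observation for both fitting and calibration. For high-dimensional regularized regression, Gibbs and Candès [2025] proved that the coverage of full conformal prediction converges in probability to $1-\alpha$. However, convergence alone does not say which rank gives a PAC guarantee. That requires the scale and the distribution of the fluctuations, which we determine here.

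**Contribution.**

- We prove a central limit theorem, at rate $\sqrt n$, for the training-conditional coverage of full conformal prediction, the Jackknife and Jackknife+ (Theorem 1). The sets are neither widened nor smoothed.
- We show that the variance exceeds the split conformal value by an explicit term $\chi_n$, and we characterize when this term vanishes (Theorem 2). For Gaussian ridge regression we compute it in closed form (Theorem 4).
- We give a data-driven rank with an asymptotically exact PAC guarantee and no sample splitting (Theorem 3).

**Related work.** Bian and Barber [2023] showed that full conformal prediction and Jackknife+ have no training-conditional guarantee for general algorithms. Under stability conditions, Steinberger and Leeb [2023], Amann et al. [2023] and Liang and Barber [2025] obtained consistency results and deviation bounds. These results, like those of Gibbs and Candès [2025], do not identify a limit law. Han et al. [2026] note the related lack of an asymptotic distribution for the Jackknife+ half-length.

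For cross-validated risk, the central limit theorems of Bayle et al. [2020] cover leave-one-out under loss stability $o(1/n)$. In our setting, the mean-square change of a coverage indicator after one deletion is typically of order $n^{-1/2}$. Rad et al. [2020] and the preprints [arXiv:2612.22189; arXiv:2612.41595] study the error and variance of cross-validated risk in the proportional regime. Coverage involves a discontinuous loss at a random threshold, and for two of our methods the threshold also depends on the test point.

Our proof uses several known techniques.

- Lemma 1 builds on the Newton-step analyses of El Karoui [2018] and Rad and Maleki [2020]. Cong and Liu [2026] carried that analysis over to predictions at a new covariate, with error $\tilde O(n^{-1/2})$. We need error $n^{-1+o(1)}$ and prove it directly.
- Computing a covariance by deleting two observations goes back at least to Devroye and Wagner [1979].
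- The repeated integration by parts in Lemma 6 is a discrete analogue of arguments for Skorokhod integrals [Nourdin and Nualart, 2010].
- The passage from distribution functions to quantiles follows Bahadur [1966].

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The standard normal distribution function is $\Phi$, and $z_u=\Phi^{-1}(u)$. The observations $Z_i=(x_i,y_i)$, $0\le i\le n$, are i.i.d., with a law that may depend on $n$. We put $D=\{1,\dots,n\}$. The symbol $\mathsf P$ denotes integration over one fresh observation, with the data held fixed. Constants $C,c_0>0$ do not depend on $n$ and may change between lines.

We write $Y\prec a_n$, or $Y=O_\prec(a_n)$, if $\|Y\|_{L^j}\le C_{j,\varepsilon}n^\varepsilon a_n$ for all $j\ge1$ and $\varepsilon>0$. Such bounds can be multiplied. They survive conditional expectations and, when uniform, maxima over polynomially many variables. They also imply that $\mathbb P(|Y|>n^\varepsilon a_n)$ decays faster than any power of $n$.

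## 2 Preliminaries

### 2.1 The estimator

For a set $S$ of observations, define
$$L_S(\theta)=\sum_{i\in S}\rho(y_i-x_i^\top\theta)+\sum_{l=1}^p r(\theta_l),\qquad \theta_S=\arg\min_\theta L_S(\theta).$$
Let $J_S=\nabla^2L_S(\theta_S)$, $A_S=J_S^{-1}$ and $\psi=\rho'$. The loss $\rho$ and the penalty $r$ do not depend on $n$.

### 2.2 Full conformal prediction

Fix a rank $k\le n$. For a candidate $y$, refit on $\mathcal D\cup\{(x_0,y)\}$. The full conformal set contains $y$ if the absolute residual of $(x_0,y)$ is at most the $k$-th smallest absolute residual of the $n$ training points in this refit. The usual rank is $k=\lceil(1-\alpha)(n+1)\rceil$.

### 2.3 Jackknife and Jackknife+

Let $R_i=|y_i-x_i^\top\theta_{D\setminus i}|$, with order statistics $R_{(k)}$. The Jackknife interval is $x_0^\top\theta_D\pm R_{(k)}$. The Jackknife+ interval runs from the $k$-th largest of $x_0^\top\theta_{D\setminus i}-R_i$ to the $k$-th smallest of $x_0^\top\theta_{D\setminus i}+R_i$.

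For each method, $\mathrm{cov}_k$ denotes the training-conditional coverage at rank $k$. It is nondecreasing in $k$.

### 2.4 Assumptions

Fix a constant $K\ge1$.

**Assumption 1.** (a) $\rho$ is convex and $C^4$, with $\psi(0)=0$ and $|\psi'|,|\psi''|,|\psi'''|\le K$.
(b) $r$ is $C^4$, with $r'(0)=0$, $r''\ge1/K$ and $|r'''|,|r''''|\le K$.

**Assumption 2.** $p\le Kn$, and $\mathbb E\exp\{n(x^\top v)^2/K\}\le2$ for every unit vector $v$.

**Assumption 3.** (a) $\mathbb E\exp(|\psi(y)|/K)\le2$ and $\mathbb E\log(1+|y|)\le K$.
(b) Given $x$, the response has a $C^2$ density $f(\cdot\mid x)$. This density and its first two derivatives are bounded by $K$.
(c) For every $R$, the variables $1/\inf_{|y|\le R}f(y\mid x)$ are tight, uniformly in $n$.

**Remark 1.** Assumption 1 covers the squared, pseudo-Huber and log-cosh losses with a ridge penalty. Assumption 2 uses the scaling of $x\sim N(0,\mathrm{Id}/n)$ and allows dependent coordinates. Assumption 3 allows nonlinear and heteroscedastic responses, and heavy tails when $\psi$ is bounded. Compared with Gibbs and Candès [2025], we require more smoothness but neither their elliptical design nor their linear model.

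### 2.5 The limiting variance

Set $m=0$ for the Jackknife and Jackknife+, and $m=1$ for full conformal prediction. The signed score of $z=(x,y)$ is
$$e_S(z)=\begin{cases}y-x^\top\theta_S,&m=0,\\ y-x^\top\theta_{S\cup z},&m=1.\end{cases}$$
For both values of $m$, put $R_i=|e_{D\setminus i}(Z_i)|$. When $m=1$, these are the absolute in-sample residuals. Let $F_S(t)=\mathsf P\,1\{|e_S|\le t\}$. Fix $\alpha\in(0,1)$ and define $q=q_n$ by $\mathbb EF_D(q)=1-\alpha$. Appendix S.1 shows that $q$ is well defined and bounded away from $0$ and $\infty$ for large $n$.

For $c\ge0$, let $\eta(e,c)$ be the unique solution of $\eta=\psi(e-c\eta)$. For a vector $\theta$ and a matrix $A\succeq0$, write $c=x^\top Ax$ and set
$$\omega(x)=\sum_{t\in\{q,-q\}}f\big(x^\top\theta+t+mc\,\psi(t)\,\big|\,x\big)\;\big|\eta\big(t+mc\,\psi(t),\,c\big)\big|,$$
$$M=\mathsf P[\omega(x)xx^\top],\qquad \chi(\theta,A)=n\operatorname{tr}(MAMA).$$
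Write $\omega_S$ and $\chi_S$ for the values at $(\theta_S,A_S)$. Finally, define
$$\chi_n=\mathbb E\chi_D,\qquad \sigma_n^2=\alpha(1-\alpha)+\chi_n.\tag{1}$$

## 3 Main results

### 3.1 Algorithm

Let $\tau_h(u)=h^{-1}(1-|u|/h)_+$ be the triangular kernel.

> **Algorithm 1: PAC calibration without sample splitting**
>
> **Input:** $\mathcal D$, levels $\alpha,\delta\in(0,1)$, and one of the three methods.
>
> 1. Compute $\hat r_i=y_i-x_i^\top\theta_D$, $H_{ij}=x_i^\top A_Dx_j$ and $h_i=\psi'(\hat r_i)H_{ii}$.
> 2. Set $\hat q=R_{(\lceil n(1-\alpha)\rceil)}$, $\beta=n^{-1/12}$ and $\hat w_i=\tau_\beta(R_i-\hat q)\,|\psi(\hat r_i)|\,(1-h_i)^{m-2}$.
> 3. Set $\hat\chi=n^{-1}\sum_{i\ne j}\hat w_i\hat w_jH_{ij}^2$ and $\hat\sigma^2=\alpha(1-\alpha)+\hat\chi$.
>
> **Output:** the prediction set at rank $\hat k=\lceil n(1-\alpha)+z_{1-\delta}\hat\sigma\sqrt n\rceil$, clipped to $[1,n]$.

### 3.2 Coverage guarantees

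Assumptions 1–3 are in force in Theorems 1–3.

**Theorem 1.** Let $k=n(1-\alpha)+O(\sqrt n)$ be deterministic. For each of the three methods,
$$\sup_{u\in\mathbb R}\left|\mathbb P\left\{\frac{\sqrt n\,(\mathrm{cov}_k-k/n)}{\sigma_n}\le u\right\}-\Phi(u)\right|\le Cn^{-c_*},$$
where $c_*>0$ is an absolute constant. Moreover, the coverages of the Jackknife and Jackknife+ differ by $o_{\mathbb P}(n^{-1/2})$.

**Theorem 2.** Let $\Psi_n=\psi(q)-\psi(-q)$.

(a) We have $0\le\chi_n\le C\,\Psi_n^2\,\mathbb E|x|^2$. In particular, $\chi_n$ is bounded, and it tends to zero if $p=o(n)$.

(b) If also $r''\le K$ and $\liminf\mathbb E|x|^2>0$, then $\chi_n\ge c_0\Psi_n^2$ for large $n$.

In the setting of (b), the split conformal limit $N(0,\alpha(1-\alpha))$ therefore holds if and only if $\Psi_n\to0$. It fails for every loss with a unique minimizer.

**Theorem 3.** For each of the three methods, $\hat\chi-\chi_n\to0$ in probability, and
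$$\mathbb P\{\mathrm{cov}_{\hat k}\ge1-\alpha\}\longrightarrow1-\delta .$$
For the Jackknife, the resulting half-width is within $O_{\mathbb P}(n^{-1/2})$ of $F_D^{-1}(1-\alpha)$, the oracle half-width for the full-data fit.

## 4 Example: ridge regression

**Theorem 4.** Let $x\sim N(0,\mathrm{Id}_p/n)$ with $p/n\to\gamma\in(0,\infty)$. Let $y=x^\top\theta^*+\epsilon$, where $|\theta^*|^2=O(n)$ and $\epsilon$ is independent centered Gaussian noise of fixed positive variance. Take $\rho(t)=t^2/2$ and $r(t)=\lambda t^2/2$ with $\lambda>0$. Let $\bar c>0$ solve $\lambda\bar c+\bar c/(1+\bar c)=\gamma$, and put $z=z_{1-\alpha/2}$. For all three methods,
$$\sigma_n^2\longrightarrow\sigma^2=\alpha(1-\alpha)+4z^2\,\Phi'(z)^2\,\frac{\bar c}{1+\lambda(1+\bar c)^2}.\tag{2}$$

The limit depends on neither the signal nor the noise level. Suppose one uses the split conformal rank $n(1-\alpha)+z_{1-\delta}\sqrt{n\alpha(1-\alpha)}$. By Theorem 1, the probability of undercoverage then tends to $\Phi(-z_{1-\delta}\sqrt{\alpha(1-\alpha)}/\sigma)$. Table 1 evaluates this formula.

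**Table 1.** Limits given by (2) for $\gamma=1$, $\alpha=0.1$ and $\delta=0.05$.

| $\lambda$ | $\sigma^2/(\alpha(1-\alpha))$ | Undercoverage probability, split conformal rank | Undercoverage probability, Algorithm 1 |
|---|---|---|---|
| $1/2$ | 1.43 | 0.084 | 0.05 |
| $1/6$ | 2.02 | 0.124 | 0.05 |
| $1/20$ | 3.27 | 0.182 | 0.05 |
| $1/110$ | 7.09 | 0.268 | 0.05 |

When $\gamma=1$, the variance (2) diverges as $\lambda\downarrow0$. So for $\delta<1/2$, no rank of the form $n(1-\alpha)+C(\alpha,\delta)\sqrt n$ is asymptotically PAC for all ridge penalties.

## 5 Discussion

**Q1: Where does the extra variance come from?** Observation $j$ moves the score of observation $i$ by an amount proportional to $x_i^\top Ax_j$, which is of order $n^{-1/2}$. With probability of order $1/n$, each of the two moves the other across the threshold. Because $A$ is symmetric, the two effects have the same sign to leading order. There are about $n^2$ pairs, so together they contribute as much variance as the $n$ individual indicators. The contribution disappears if points at the threshold exert no force on the fit, as with a loss that is flat on $[-q,q]$.

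**Q2: What is not covered?** The PAC guarantee is asymptotic, and we have not optimized $c_*$. The proof uses smoothness and strong convexity. It does not cover the lasso, the quantile loss, unpenalized fits or a data-dependent penalty.

# Appendix

## Organization

| Section | Purpose |
|---|---|
| S.1 | Existing results and elementary facts |
| S.2 | The effect of a few observations on one another |
| S.3 | Concentration of $F_D$ and $\chi_D$ |
| S.4 | Second moments of sums of indicators |
| S.5 | Normal approximation at a fixed threshold |
| S.6–S.8 | Proofs of Theorems 1–4 |

Throughout, $n$ is large. Estimates involving deterministic parameters $t,u$ hold uniformly over any fixed bounded set.

## S.1 Existing results and elementary facts

We use three standard results.

**Efron–Stein inequality** [Boucheron et al., 2013]. If $Y$ is a function of independent $Z_1,\dots,Z_n$, and $Y_i$ does not depend on $Z_i$, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

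**Stein's method** [Chen et al., 2011]. Call $\phi$ a test function if $|\phi|,|\phi'|\le1$ and $\phi'$ is 1-Lipschitz. If $|\mathbb E[V\phi(V)-\phi'(V)]|\le\varepsilon$ for all test functions, then the Wasserstein-1 distance $d_W$ from $V$ to $N(0,1)$ is at most $2\varepsilon$. The Kolmogorov distance to $N(0,1)$ is at most $2\sqrt{d_W}$.

**Marchenko–Pastur law** [Marchenko and Pastur, 1967]. In the setting of Theorem 4, $n^{-1}\operatorname{tr}A_D\to\bar c$ and $n^{-1}\operatorname{tr}A_D^2\to-d\bar c/d\lambda$ in probability.

**Covariates.** By Assumption 2, if $v$ is independent of $x$ and $|v|\prec a_n$, then $x^\top v\prec a_n/\sqrt n$. For a function $w$ and a symmetric matrix $B$, Cauchy–Schwarz and the spectral decomposition give
$$\begin{gathered}|\mathsf P[wx]|\le\frac{C\|w\|_{L^2(\mathsf P)}}{\sqrt n},\qquad \|\mathsf P[wxx^\top]\|\le\frac{C\|w\|_{L^2(\mathsf P)}}{n},\\ \|x^\top Bx\|_{L^j(\mathsf P)}\le\frac{C_j\|B\|_*}{n}\le\frac{C_j'\|B\|_F}{\sqrt n}.\end{gathered}\tag{3}$$
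In particular, $|x|$ has bounded moments. So does the norm of the design matrix $X$, since a $\frac12$-net gives $\mathbb P(\|X\|>t)\le5^p2^ne^{-nt^2/(4K)}$.

**Tilted fits.** Let $\theta_S(v)$ minimize $L_S(\theta)-v^\top\theta$. Strong convexity gives, for every $\theta$,
$$|\theta-\theta_S(v)|\le K|\nabla L_S(\theta)-v|.\tag{4}$$
Hence $|\theta_S|\le K\|X\|(\sum_{i\in D}\psi(y_i)^2)^{1/2}\prec\sqrt n$ for $S\subseteq D$. By Chebyshev's inequality, the event $\mathcal E=\{|\theta_D|\le C\sqrt n\}$ has probability $1-O(1/n)$ for a suitable $C$.

Let $e=y-x^\top\theta_{S\cup z}(v)$. The first-order condition gives $\theta_{S\cup z}(v)=\theta_S(v+\psi(e)x)$. The map $t\mapsto t+x^\top\theta_S(v+\psi(t)x)$ has derivative in $[1,1+K^2|x|^2]$ and sends $e$ to $y$. Therefore
$$y-x^\top\theta_{S\cup z}(v)\le t\iff y\le t+x^\top\theta_S(v+\psi(t)x).\tag{5}$$
For both values of $m$, it follows that
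$$e_S(z)\le t\iff y\le b_S(x,t):=t+x^\top\theta_S(m\psi(t)x).$$
Also, $e_S(z)$ lies between $0$ and $y-x^\top\theta_S$.

**The score distribution.** The derivative bound above shows that $F_S$ is $C$-Lipschitz. It also gives $F_D'(t)\ge\mathsf Pf(b_D(x,t)\mid x)$. On $\mathcal E$, we have $\mathsf P|b_D(x,t)|\le C$ for bounded $t$. Markov's inequality and Assumption 3(c) then give, for each fixed $t_0$,
$$F_D'\ge c_0\quad\text{on }(0,t_0],\text{ on the event }\mathcal E.\tag{6}$$
Since $y_0-x_0^\top\theta_D$ is tight, $q$ is well defined and $c_0\le q\le C$.

**The function $\eta$.** Its defining equation shows that $\eta(\cdot,c)$ is nondecreasing and $K$-Lipschitz, with $\eta(0,c)=0$. Moreover,
$$\frac{|\psi(e)|}{1+Kc}\le|\eta(e,c)|\le|\psi(e)|,\qquad \eta(t+c\psi(t),c)=\psi(t).\tag{7}$$
Thus $0\le\omega\le K\Psi_n\le C$. By (3), $\|M\|\le C/n$ and $0\le\chi_S\le C$.

## S.2 The effect of a few observations

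Let $S\subseteq D$, and let $N\subseteq\{0,\dots,n\}\setminus S$ have at most four elements. Write $A=A_S$. For $i,j\in N$, put
$$G_{ij}=x_i^\top Ax_j,\qquad c_i=G_{ii},\qquad \eta_i=\eta(y_i-x_i^\top\theta_S,c_i).$$
Then $c_i\prec1$ and $\eta_i\prec1$, while $G_{ij}\prec n^{-1/2}$ for $i\ne j$.

**Lemma 1.** (a) For $s\in\mathbb R^N$, let $v=\sum_is_ix_i$, $E(s)=\nabla^2L_S(\theta_S(v))-J_S$ and $A(s)=(J_S+E(s))^{-1}$. There is $\Lambda\prec1$ such that, simultaneously for all $s$,
$$|\theta_S(v)-\theta_S-Av|+|E(s)Ax_i|+|x_i^\top A(s)x_i-c_i|\le\Lambda(1+|s|)^2n^{-1/2},$$
$$|x_i^\top A(s)x_j-G_{ij}|\le\Lambda(1+|s|)^2n^{-1}\qquad(i\ne j).$$

(b) Let $T\subseteq N$ and $v=\sum_{i\in N\setminus T}s_ix_i$, where the $s_i\prec1$ may be random. For $i\in N\setminus T$,
$$x_i^\top\theta_{S\cup T}(v)=x_i^\top\theta_S(s_ix_i)+\sum_{j\in T}G_{ij}\eta_j+\sum_{j\in N\setminus T,\ j\ne i}G_{ij}s_j+O_\prec(n^{-1}),\tag{8}$$
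$$x_i^\top\theta_S(s_ix_i)=x_i^\top\theta_S+c_is_i+O_\prec(n^{-1/2}).\tag{9}$$
For $j\in T$, the residual $r_j=y_j-x_j^\top\theta_{S\cup T}(v)$ satisfies
$$\psi(r_j)=\eta_j+O_\prec(n^{-1/2}),\qquad r_j=y_j-x_j^\top\theta_S-c_j\eta_j+O_\prec(n^{-1/2}).\tag{10}$$

*Proof.* (a) Form $\bar X$ by stacking the rows $x_i^\top$, $i\in S$, on the $p\times p$ identity. It has $O(n)$ rows $\bar x_\mu^\top$, and $\|\bar X\|\prec1$. We can write $L_S(\theta)=\sum_\mu\ell_\mu(\bar x_\mu^\top\theta)$ with $|\ell_\mu'''|,|\ell_\mu''''|\le K$.

Let $g_i=\bar XAx_i$. Since $x_i$ is independent of $Z_S$, we have $\|g_i\|_\infty\prec n^{-1/2}$. In the rest of (a), $\prec$ means a bound valid for all $s$ at once, up to the factor $(1+|s|)^2$.

Put $\vartheta=\theta_S(v)-\theta_S$. By Taylor's theorem, $\nabla L_S(\theta_S+Av)-v=\bar X^\top w$ with $|w_\mu|\le K(\bar XAv)_\mu^2/2$. So (4) gives $|\vartheta-Av|\prec n^{-1/2}$. It also gives $|\vartheta|\le K|v|$.

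Next, $E(s)=\bar X^\top\operatorname{diag}(\zeta)\bar X$, where $\zeta_\mu$ is the change in $\ell_\mu''$. We have $|\zeta|\le K^2\|\bar X\||v|$, and hence
$$|E(s)Ax_i|\le\|\bar X\|\,|\zeta|\,\|g_i\|_\infty\le|s|\,O_\prec(n^{-1/2}).$$
Let $\kappa_\mu=\ell_\mu'''(\bar x_\mu^\top\theta_S)$, and let $\circ$ denote the entrywise product. Taylor's theorem gives
$$\Big\|\zeta-\sum_ls_l\,\kappa\circ g_l\Big\|_1\le K|\bar X\vartheta|^2+C\sqrt n\,|\bar X(\vartheta-Av)|\prec1.\tag{11}$$
The identity $A(s)-A=-AEA+AEA(s)EA$, with $E=E(s)$, now yields
$$x_i^\top(A(s)-A)x_j=-\sum_ls_lT_{ijl}+O_\prec(n^{-1}),\qquad T_{ijl}=\sum_\mu\kappa_\mu g_{i\mu}g_{j\mu}g_{l\mu}.$$
Always $T_{ijl}\prec n^{-1/2}$. If $i\ne j$, one of them, say $j$, occurs only once among $i,j,l$. Then $T_{ijl}=x_j^\top A\bar X^\top(\kappa\circ g_i\circ g_l)$. The vector multiplying $x_j$ is independent of $x_j$ and has norm $O_\prec(n^{-1/2})$. Thus $T_{ijl}\prec n^{-1}$, which proves (a).

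(b) For $j\in T$, put $s_j=\psi(r_j)$. Applying (4) to $L_{S\cup T}$ at $\theta_S$ gives $|\theta_{S\cup T}(v)-\theta_S|\prec1$, so $s_j\prec1$. The first-order condition gives $\theta_{S\cup T}(v)=\theta_S(\sum_{j\in N}s_jx_j)$.

The derivative of $x_i^\top\theta_S(\sum_ls_lx_l)$ in $s_j$ is $x_i^\top A(s)x_j$. Integrate first in $s_i$ and then in the other coordinates. By (a), for every $i\in N$ we obtain (9) and
$$x_i^\top\theta_{S\cup T}(v)=x_i^\top\theta_S(s_ix_i)+\sum_{j\ne i}G_{ij}s_j+O_\prec(n^{-1}).$$
For $j\in T$, this implies $s_j=\psi(y_j-x_j^\top\theta_S-c_js_j+O_\prec(n^{-1/2}))$. Since $\eta(\cdot,c_j)$ is Lipschitz, $s_j=\eta_j+O_\prec(n^{-1/2})$. Substitution gives (8) and (10). ∎

## S.3 Concentration of $F_D$ and $\chi_D$

Define $I_S(z;t,u)=1\{y\le b_S(x,t)+u\}$.

**Lemma 2.** For $S\subset D$ and $i\in D\setminus S$,
$$\mathsf PI_{S\cup i}(\cdot;t,u)-\mathsf PI_S(\cdot;t,u)\prec n^{-1},\qquad \chi_{S\cup i}-\chi_S\prec n^{-1}.$$
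Consequently, if $|D\setminus S|\le4$, then $\|F_S(t)-\mathbb EF_D(t)\|_{L^2}+\|\chi_S-\chi_n\|_{L^2}\prec n^{-1/2}$.

*Proof.* By (8) and Assumption 3(b), the first difference equals
$$\eta_i\,x_i^\top A\,\mathsf P\big[f(b_S(x,t)+u\mid x)\,x\big]+O_\prec(n^{-1}).$$
The vector $\mathsf P[\cdots]$ is independent of $x_i$ and has norm $O(n^{-1/2})$ by (3). This proves the first bound.

For the second, regard $\omega$ as a function of $x$ and the two scalars $x^\top\theta$ and $c\ge0$. Its derivatives in these scalars are bounded up to order two. For $m=1$ this follows from (7). For $m=0$, use $\partial_c\eta=-\psi'\eta/(1+c\psi')$ and $\partial_c(e-c\eta)=-\eta/(1+c\psi')$.

Differentiate along a direction $(\dot\theta,\dot A)$ at any point with $0\preceq A\preceq K\,\mathrm{Id}$. Put $\varrho=|\dot\theta|+\|\dot A\|_F$. By (3),
$$\|\dot M\|\le C\varrho n^{-3/2},\qquad \|\dot M\|_F\le C\varrho n^{-1},\qquad \|\ddot M\|\le C\varrho^2n^{-2}.$$
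The product rule gives $|\ddot\chi|\le C\varrho^2/n$. It also gives
$$\dot\chi=2n\,\mathsf P[\dot\omega\;x^\top AMAx]+2n\operatorname{tr}(MAM\dot A)=g^\top\dot\theta+\operatorname{tr}(\Gamma\dot A),$$
where $|g|\le Cn^{-1/2}$ and $\|\Gamma\|\le C/n$ by (3). Evaluate $g$ and $\Gamma$ at $(\theta_S,A_S)$, so that they are independent of $Z_i$.

Take $\dot\theta=\theta_{S\cup i}-\theta_S$ and $\dot A=A_{S\cup i}-A_S$. By Lemma 1, $\dot\theta$ equals $s_iAx_i$ plus a vector of norm $O_\prec(n^{-1/2})$, where $s_i=\psi(r_i)\prec1$. Hence $|\dot\theta|\prec1$ and $g^\top\dot\theta\prec n^{-1}$.

The Hessian changes by $\bar E=E(s_i)+\psi'(r_i)x_ix_i^\top$, and $\|\bar E\|_F\prec1$. From $\dot A=-A\bar EA+A\bar EA_{S\cup i}\bar EA$, we get
$$\|\dot A\|_F\prec1,\qquad \|\dot A+AE(s_i)A\|_*\prec1.$$
Let $w_\mu=\bar x_\mu^\top A\Gamma A\bar x_\mu$, so that $\|w\|_\infty\prec n^{-1}$. By (11),
$$\operatorname{tr}(\Gamma AE(s_i)A)=\zeta^\top w=s_i\,x_i^\top A\bar X^\top(\kappa\circ w)+O_\prec(n^{-1})\prec n^{-1}.$$
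Therefore $\operatorname{tr}(\Gamma\dot A)\prec n^{-1}$, and Taylor's theorem proves the second bound. The last assertion follows from the two bounds and the Efron–Stein inequality. ∎

## S.4 Second moments of sums of indicators

In this section, $S=D\setminus\{1,2\}$ and $\mathcal G=\sigma(Z_S,x_0,x_1,x_2)$. Given $\mathcal G$, the responses $y_1,y_2$ are independent with densities $f(\cdot\mid x_1)$ and $f(\cdot\mid x_2)$.

**Lemma 3.** For $i=1,2$, let $b_i,a_i,w_i$ be $\mathcal G$-measurable, with $|a_i-b_i|+|w_i|\prec n^{-1/2}$. Suppose that random variables $B_i,B_i'$ satisfy, for some $\Lambda\prec1$,
$$|B_i-a_i|+|B_i'-a_i-w_i|\le\Lambda\Big(n^{-1}+n^{-1/2}\min\{1,|y_1-b_1|+|y_2-b_2|\}\Big).\tag{12}$$
Let $d_i=1\{y_i\le B_i'\}-1\{y_i\le B_i\}$. Then $\mathbb E|d_i|\prec n^{-1/2}$ and
$$\mathbb E[d_1d_2]=\mathbb E\big[f(b_1\mid x_1)f(b_2\mid x_2)\,w_1w_2\big]+O_\prec(n^{-3/2}).$$

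*Proof.* Let $d_i^\circ=1\{y_i\le a_i+w_i\}-1\{y_i\le a_i\}$, and fix $\varepsilon>0$. Outside an event of probability $O(n^{-2})$, each of $\Lambda$, $\sqrt n|a_i-b_i|$ and $\sqrt n|w_i|$ is at most $n^\varepsilon$. There, $d_i\ne0$ or $d_i^\circ\ne0$ forces $|y_i-b_i|\le4n^{\varepsilon-1/2}$. This proves the first claim.

If $d_1d_2\ne d_1^\circ d_2^\circ$, then both responses lie in these windows. The right side of (12) is then at most $9n^{2\varepsilon-1}$, so some $y_i$ is within that distance of $a_i$ or $a_i+w_i$. By conditional independence, these requirements have joint probability $O(n^{3\varepsilon-3/2})$. Finally,
$$\mathbb E[d_1^\circ d_2^\circ\mid\mathcal G]=\prod_{i=1}^2\big(f(b_i\mid x_i)w_i+O_\prec(n^{-1})\big).\qquad∎$$

To verify (12) from (8), we replace $\eta_i$ by $\bar\eta_i=\eta(b_i-x_i^\top\theta_S,c_i)$. In each application $\bar\eta_i\prec1$, and
$$|\eta_i-\bar\eta_i|\le(K+|\eta_i|+|\bar\eta_i|)\min\{1,|y_i-b_i|\}.\tag{13}$$

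We also need a covariance identity. Let $\xi_T(z)$ be bounded functions, depending on $Z_T$, with $\mathsf P\xi_T=0$. Write
$$\xi_i=\xi_{D\setminus i}(Z_i),\qquad \Delta_j\xi_i=\xi_i-\xi_{D\setminus\{i,j\}}(Z_i).$$
Then
$$\mathbb E[\xi_1\xi_2]=\mathbb E[\Delta_2\xi_1\,\Delta_1\xi_2].\tag{14}$$
Indeed, expand the right side. Each of the three other products vanishes on integrating over $Z_1$ or over $Z_2$.

Define
$$W(t,u)=n^{-1/2}\sum_{i=1}^n\big(I_{D\setminus i}(Z_i;t,u)-\mathsf PI_{D\setminus i}(\cdot;t,u)\big).$$

**Lemma 4.** We have $\mathbb EW(t,u)^2\prec1$ and
$$\mathbb E\big(W(t,u)-W(t',u')\big)^2\prec|t-t'|+|u-u'|+n^{-1/2}.$$

*Proof.* Let $\xi_i(t,u)$ denote the summands. Apply Lemma 3 with
$$B_1=a_1=b_1=b_S(x_1,t)+u,\qquad B_1'=b_{S\cup2}(x_1,t)+u,\qquad w_1=G_{12}\bar\eta_2,$$
and with the symmetric choices for index 2 at $(t',u')$. Condition (12) follows from (8) and (13).

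By Lemma 2, $\Delta_2\xi_1=d_1+O_\prec(n^{-1})$, and likewise for index 2. By Hölder's inequality and $\mathbb E|d_i|\prec n^{-1/2}$, these errors contribute $O_\prec(n^{-3/2})$ to (14). Hence
$$\mathbb E[\xi_1(t,u)\xi_2(t',u')]=\mathbb E\big[G_{12}^2\,\nu(x_1;t,u)\,\nu(x_2;t',u')\big]+O_\prec(n^{-3/2}),$$
where $\nu(x;t,u)=f(b\mid x)\,\eta(b-x^\top\theta_S,x^\top Ax)$ at $b=b_S(x,t)+u$.

The function $\nu$ is bounded and Lipschitz in $(t,u)$, with constants $C(1+|x|^2)^2$. Since $nG_{12}^2\prec1$, the first claim follows. For the increment, put $\ell=|t-t'|+|u-u'|$. The diagonal terms contribute $O(\ell)$, and the off-diagonal terms contribute $O_\prec(\ell^2+n^{-1/2})$. ∎

Jackknife+ and full conformal prediction perturb the scores according to the test point. Consider any one of the four families
$$R_i'=R_i\pm x_0^\top(\theta_{D\setminus i}-\theta_D)\quad(m=0),\qquad R_i'=\big|y_i-x_i^\top\theta_D(\psi(\pm q)x_0)\big|\quad(m=1).\tag{15}$$
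Let $\hat F$ and $\tilde F$ be the empirical distribution functions of $(R_i)$ and $(R_i')$.

**Lemma 5.** We have $\max_i|R_i'-R_i|\prec n^{-1/2}$. For bounded $t\ge q/2$, we also have $\|\tilde F(t)-\hat F(t)\|_{L^2}\prec n^{-3/4}$.

*Proof.* For $m=0$, the first claim follows from (8). For $m=1$, use Lemma 1(a) with base set $D$ and $N=\{0\}$. For some $\Lambda\prec1$ and all $s$,
$$\max_{i\in D}\big|\partial_s\,x_i^\top\theta_D(sx_0)\big|=\max_{i\in D}\big|x_i^\top A_Dx_0-x_i^\top A(s)E(s)A_Dx_0\big|\le\Lambda(1+|s|)^2n^{-1/2}.\tag{16}$$
Integrating in $s$ proves the claim.

For the second claim, we may ignore the event $\max_i|R_i'-R_i|>q/2$. Using (5) when $m=1$, we can then write $n(\tilde F(t)-\hat F(t))$ as a difference of two sums $\sum_id_i$, one for each signed threshold $t'\in\{t,-t\}$. In each sum the $d_i$ are exchangeable and have the form in Lemma 3, with $B_i=b_{D\setminus i}(x_i,t')$.

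By (8) and (13), condition (12) holds with
$$b_1=b_S(x_1,t'),\qquad a_1=b_1+G_{12}\bar\eta_2,\qquad w_1=G_{01}\,\varsigma(x_1),$$
and symmetrically for index 2. Here $\varsigma(x)=\pm\eta(t',x^\top Ax)$ if $m=0$, and $\varsigma(x)=\psi(\pm q)$ if $m=1$. In both cases $\varsigma$ is bounded.

Conditioning on $(Z_S,x_0)$ and using (3), we obtain
$$\mathbb E[d_1d_2]=\mathbb E\Big(x_0^\top A\,\mathsf P\big[f(b_S(x,t')\mid x)\,\varsigma(x)\,x\big]\Big)^2+O_\prec(n^{-3/2})\prec n^{-3/2}.$$
Thus $\mathbb E(\sum_id_i)^2\le n\mathbb E|d_1|+n^2|\mathbb E[d_1d_2]|\prec n^{1/2}$. ∎

## S.5 Normal approximation at a fixed threshold

Put $\mathbb W(t)=W(t,0)-W(-t,0)$.

**Lemma 6.** $d_W\big(\mathbb W(q)/\sigma_n,\,N(0,1)\big)\prec n^{-1/18}$.

*Proof.* **Step 1: smoothing.** Let $h=n^{-1/9}$ and define
$$g_S(z)=\int\big(I_S(z;q,u)-I_S(z;-q,u)\big)\tau_h(u)\,du,\qquad \xi_S=g_S-\mathsf Pg_S.$$
Then $|\xi_S|\le1$. Let $V=n^{-1/2}\sum_i\xi_i$. Lemma 4 and Minkowski's inequality give $\|V-\mathbb W(q)\|_{L^2}\prec h^{1/2}$.

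Let $\dot g_S(z)=\tau_h(y-b_S(x,q))-\tau_h(y-b_S(x,-q))$. The kernel is bounded by $h^{-1}$ and is $h^{-2}$-Lipschitz. So (8) and Lemma 2 give, for $|T|\le2$ and $i\notin S\cup T$,
$$\xi_{S\cup T}(Z_i)-\xi_S(Z_i)=\dot g_S(Z_i)\sum_{j\in T}G_{ij}\eta_j+O_\prec(h^{-2}n^{-1}).\tag{17}$$
In particular, $\Delta_j\xi_i\prec h^{-1}n^{-1/2}$. The linear terms cancel in a second difference. Hence $\Delta_l\Delta_j\xi_i\prec h^{-2}n^{-1}$ for distinct $i,j,l$.

**Step 2: deleting observations from $V$.** For $T\subset D$, let
$$V^T=n^{-1/2}\sum_{j\in D\setminus T}\xi_{D\setminus(T\cup j)}(Z_j).$$
This does not depend on $Z_T$, and
$$\sqrt n\,(V-V^{\{1\}})=\xi_1+\sum_{j\ne1}\Delta_1\xi_j.$$
The argument for (14) gives $\mathbb E[\Delta_1\xi_2\,\Delta_1\xi_3]=\mathbb E[\Delta_3\Delta_1\xi_2\,\Delta_2\Delta_1\xi_3]\prec h^{-4}n^{-2}$. Expanding the square, and repeating the argument for a second deletion, yields
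$$\|V-V^T\|_{L^2}\prec h^{-2}n^{-1/2}\qquad(|T|\le2).\tag{18}$$

**Step 3: Stein's identity.** Let $\phi$ be a test function and $S=D\setminus\{1,2\}$. By exchangeability and the centering of $\xi_1$,
$$\mathbb E[V\phi(V)]=\sqrt n\,\mathbb E\big[\xi_1\big(\phi(V)-\phi(V^{\{1\}})\big)\big].$$
Expand $\phi$ about $V$, use (18), and write $\xi_1=\Delta_2\xi_1+\xi_S(Z_1)$. This gives
$$\mathbb E[V\phi(V)]=\mathrm I+\mathrm{II}+\mathrm{III}+O_\prec(h^{-4}n^{-1/2}),$$
where
$$\begin{aligned}\mathrm I&=\mathbb E[\phi'(V)\xi_1^2],\\ \mathrm{II}&=(n-1)\,\mathbb E[\phi'(V)\,\Delta_2\xi_1\,\Delta_1\xi_2],\\ \mathrm{III}&=(n-1)\,\mathbb E[\phi'(V)\,\xi_S(Z_1)\,\Delta_1\xi_2].\end{aligned}$$

*Term I.* Replace $V$ by $V^{\{1\}}$ and integrate over $Z_1$. We have $\mathsf P\xi_{D\setminus1}^2=F_{D\setminus1}(q)(1-F_{D\setminus1}(q))+O(h)$. Lemma 2 and (18) give
$$\mathrm I=\alpha(1-\alpha)\,\mathbb E\phi'(V)+O_\prec(h+h^{-2}n^{-1/2}).$$

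*Term II.* By (17),
$$(n-1)\Delta_2\xi_1\Delta_1\xi_2=nG_{12}^2\;\dot g_S(Z_1)\eta_1\;\dot g_S(Z_2)\eta_2+O_\prec(h^{-3}n^{-1/2}),$$
and the main term is $O_\prec(h^{-2})$. Integrating over $y_i$ and using (9),
$$\mathbb E[\dot g_S(Z_i)\eta_i\mid Z_S,x_i]=\omega_S(x_i)+O_\prec(h).$$
The main term therefore has conditional mean $\chi_S+O_\prec(h)$ given $Z_S$. Replace $V$ by $V^{\{1,2\}}$, and use Lemma 2 and (18). We obtain
$$\mathrm{II}=\chi_n\,\mathbb E\phi'(V)+O_\prec(h+h^{-4}n^{-1/2}).$$

*Term III.* Let $S_i=D\setminus\{2,i\}$. By exchangeability, $\mathrm{III}=\mathbb E[\phi'(V)U]$, where
$$U=\sum_{i\ne2}\xi_{S_i}(Z_i)\,\Delta_i\xi_2.$$
Since $\mathbb E[U\mid Z_{D\setminus2}]=0$, we have $|\mathrm{III}|\le\|V-V^{\{2\}}\|_{L^2}\|U\|_{L^2}$.

Apply (17) to each summand with base set $S_i$, and let $\eta_i,c_i$ refer to that base set. By (8), $\dot g_{S_i}(Z_2)=\dot g_{D\setminus2}(Z_2)+O_\prec(h^{-2}n^{-1/2})$. Therefore
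$$U=\dot g_{D\setminus2}(Z_2)\,x_2^\top w+O_\prec(h^{-2}),\qquad w=\sum_{i\ne2}\xi_{S_i}(Z_i)\,\eta_i\,A_{S_i}x_i.$$
In the notation of Lemma 1, $J_{D\setminus2}=J_{S_i}+E(s_i)+\psi'(r_i)x_ix_i^\top$. Hence
$$A_{S_i}x_i=(1+\psi'(r_i)c_i)A_{D\setminus2}x_i+A_{D\setminus2}E(s_i)A_{S_i}x_i,$$
and the last vector has norm $O_\prec(n^{-1/2})$. Since $\|X\|\prec1$, it follows that $|w|\prec\sqrt n$.

The vector $w$ is independent of $x_2$, so $x_2^\top w\prec1$. Thus $U\prec h^{-2}$ and $\mathrm{III}\prec h^{-4}n^{-1/2}$.

Combining the three terms gives
$$\big|\mathbb E[V\phi(V)]-\sigma_n^2\,\mathbb E\phi'(V)\big|\prec h+h^{-4}n^{-1/2},$$
uniformly over test functions. Since $\sigma_n$ is bounded away from $0$ and $\infty$, Stein's method applies to $V/\sigma_n$. Finally, $h^{1/2}=h^{-4}n^{-1/2}=n^{-1/18}$. ∎

## S.6 Proof of Theorem 1

Write $Y=o_*(a_n)$ if $\mathbb P(|Y|>n^{-c}a_n)\le Cn^{-c}$ for some absolute $c>0$. By Lemma 6, it suffices to prove, for each method,
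$$\mathrm{cov}_k=k/n-n^{-1/2}\,\mathbb W(q)+o_*(n^{-1/2}).\tag{19}$$

**Step 1: the empirical quantile.** By Lemma 2,
$$\hat F(t)=F_D(t)+n^{-1/2}\,\mathbb W(t)+O_\prec(n^{-1}).$$
Lemmas 2 and 4 give $\|\hat F(t)-\mathbb EF_D(t)\|_{L^2}\prec n^{-1/2}$. Let $\mathcal T=(q-n^{-0.45},q+n^{-0.45}]$. By (6) and Chebyshev's inequality at the two endpoints,
$$\mathbb P(R_{(k)}\notin\mathcal T)\prec n^{-0.1}.\tag{20}$$

Cover the closure of $\mathcal T$ by a grid of $O(n^{0.1})$ points with mesh at most $n^{-0.55}$. At each grid point, Lemma 4 gives
$$\mathbb E\big(\hat F(t)-F_D(t)-n^{-1/2}\,\mathbb W(q)\big)^2\prec n^{-1.45}.$$
Outside an event of probability $O_\prec(n^{-0.25})$, all these deviations are at most $n^{-0.55}$. Since $\hat F$ is monotone and $F_D$ is Lipschitz, the deviation is then at most $Cn^{-0.55}$ throughout $\mathcal T$.

Now use $\hat F(R_{(k)}-)<k/n\le\hat F(R_{(k)})$. With probability $1-O_\prec(n^{-0.1})$,
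$$\big|F_D(R_{(k)})-k/n+n^{-1/2}\,\mathbb W(q)\big|\le Cn^{-0.55}.\tag{21}$$
For the Jackknife, $\mathrm{cov}_k=F_D(R_{(k)})$, so (19) holds.

**Step 2: the perturbed quantiles.** By Lemma 5, both second-moment bounds in Step 1 also hold with $\tilde F$ in place of $\hat F$. So (20) and (21) hold for $R'_{(k)}$, for each family in (15).

By (6), $|R'_{(k)}-R_{(k)}|\le Cn^{-0.55}$ with probability $1-O_\prec(n^{-0.1})$. We also have $|R'_{(k)}-R_{(k)}|\le\max_i|R_i'-R_i|\prec n^{-1/2}$. Hölder's inequality gives
$$\|R'_{(k)}-R_{(k)}\|_{L^2}\prec n^{-0.55}.\tag{22}$$

**Step 3: Jackknife+.** Its endpoints are $x_0^\top\theta_D\pm R'_{(k)}$, with the matching sign in (15). They do not depend on $y_0$, whose conditional density is at most $K$. By (22), its coverage differs from that of the Jackknife by $O_\prec(n^{-0.55})$ in $L^1$. This proves (19) and the last assertion of the theorem.

**Step 4: full conformal prediction.** Let $Q(s)$ be the $k$-th smallest of $|y_i-x_i^\top\theta_D(sx_0)|$, so that $Q(0)=R_{(k)}$. Let $e=e_D(Z_0)$. The refit is $\theta_D(\psi(e)x_0)$, so $y_0$ is covered exactly when $|e|\le Q(\psi(e))$.

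We have $\psi(e)\prec1$. By (16), there is $\Lambda'\prec n^{-1/2}$ such that
$$|Q(\psi(e))-Q(0)|\le\Lambda',\qquad |Q(\psi(e))-Q(\psi(\pm q))|\le\Lambda'\,\big||e|-q\big|,$$
where $\pm$ is the sign of $e$.

Suppose that $\Lambda'\le n^{-0.4}$, and that the indicators of $|e|\le Q(\psi(e))$ and $|e|\le R_{(k)}$ differ. Then $\big||e|-R_{(k)}\big|\le|Q(\psi(e))-Q(0)|\le n^{-0.4}$. Substituting this into the second bound gives
$$\big||e|-R_{(k)}\big|\le\Xi:=\sum_\pm|Q(\psi(\pm q))-Q(0)|+n^{-0.8}+n^{-0.4}|R_{(k)}-q|.$$
The variable $\Xi$ depends only on $(\mathcal D,x_0)$. Given these, $e$ has density at most $K(1+K^2|x_0|^2)$. Hence
$$|\mathrm{cov}_k-F_D(R_{(k)})|\le\mathbb P(\Lambda'>n^{-0.4}\mid\mathcal D)+C\,\mathbb E\big[(1+|x_0|^2)\,\Xi\mid\mathcal D\big].$$
By (20), (22) and Markov's inequality, the right side is $o_*(n^{-1/2})$. Together with (21), this proves (19). ∎

## S.7 Proofs of Theorems 2 and 4

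**Proof of Theorem 2.** (a) We have $\chi_D\le nK^2\|M\|\operatorname{tr}M$. Also, $\|M\|\le C\Psi_n/n$ and $\operatorname{tr}M\le K\Psi_n\mathbb E|x|^2$. Finally, $\mathbb E|x|^2\le Cp/n$.

(b) Since $\chi_D=n\|A_D^{1/2}MA_D^{1/2}\|_F^2\ge(n/p)(\operatorname{tr}A_DM)^2$, Jensen's inequality gives
$$\chi_n\ge K^{-1}\big(\mathbb E[\omega_D(x_0)\,x_0^\top A_Dx_0]\big)^2.$$
By the Paley–Zygmund inequality, $|x_0|^2\ge c_0$ with probability at least $c_0$.

The variables $|x_0|$, $|x_0^\top\theta_D|$ and $\|X\|$ are tight. Together with Assumption 3(c), this gives a subevent of probability at least $c_0/2$ on which all three are bounded and both densities in $\omega_D(x_0)$ are bounded below. On this subevent,
$$x_0^\top A_Dx_0\ge\frac{|x_0|^2}{K+K\|X\|^2}$$
is bounded below. By (7), $\omega_D(x_0)$ is at least a constant multiple of $\Psi_n$ there. This proves (b). ∎

**Proof of Theorem 4.** Assumptions 1–3 hold for a suitable $K$. Given the data, $x^\top A_Dx$ has mean $n^{-1}\operatorname{tr}A_D$ and variance $O(1/n)$. It therefore converges to $\bar c$ in $L^2$.

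Let $\bar\omega$ be $\omega_D$ with $c$ replaced by $\bar c$. By (3), this replacement changes $nM$ by $o_{\mathbb P}(1)$ in operator norm. The function $\bar\omega$ is bounded and depends on $x$ only through $x^\top(\theta_D-\theta^*)$. So $n\mathsf P[\bar\omega xx^\top]$ equals $(\mathsf P\bar\omega)\,\mathrm{Id}$ plus a bounded matrix of rank at most one. Consequently,
$$\chi_D=(\mathsf P\bar\omega)^2\,n^{-1}\operatorname{tr}A_D^2+o_{\mathbb P}(1).$$

Given the data, $y-x^\top\theta_D\sim N(0,s_D^2)$ for some $s_D>0$. Put $t_n=q(1+m\bar c)$. By (9), $F_D(q)=2\Phi(t_n/s_D)-1+o_{\mathbb P}(1)$. Lemma 2 then implies $t_n/s_D\to z$ in probability.

Since $\eta(e,c)=e/(1+c)$,
$$\mathsf P\bar\omega=\frac{2(t_n/s_D)\,\Phi'(t_n/s_D)}{1+\bar c}\longrightarrow\frac{2z\,\Phi'(z)}{1+\bar c}.$$
Differentiating the equation for $\bar c$ gives
$$-\frac{d\bar c}{d\lambda}=\frac{\bar c(1+\bar c)^2}{1+\lambda(1+\bar c)^2}.$$
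Hence $\chi_D$ converges in probability to the second term of (2). It is bounded, so its expectation converges too. ∎

## S.8 Proof of Theorem 3

**Step 1: removing four observations.** Let $N=\{1,2,3,4\}$ and $S=D\setminus N$. For $i\in N$, put $s_i=\psi(\hat r_i)$ and $\pi_i=\psi'(\hat r_i)$. Let $\Pi=\operatorname{diag}(\pi_i)$. Let $\tilde G=(x_i^\top A(s)x_j)_{i,j\in N}$, with diagonal part $\Gamma$.

By the Woodbury identity, the $N\times N$ block of $H$ is $H_N=(\mathrm{Id}+\tilde G\Pi)^{-1}\tilde G$. Therefore
$$H_N-\Gamma(\mathrm{Id}+\Pi\Gamma)^{-1}=(\mathrm{Id}+\tilde G\Pi)^{-1}(\tilde G-\Gamma)(\mathrm{Id}+\Pi\Gamma)^{-1}.$$
The matrix $(\mathrm{Id}+\tilde G\Pi)^{-1}=\mathrm{Id}-H_N\Pi$ has norm $O_\prec(1)$. Since $\|\tilde G-\Gamma\|\prec n^{-1/2}$, it equals $(\mathrm{Id}+\Gamma\Pi)^{-1}+O_\prec(n^{-1/2})$. The Sherman–Morrison formula also gives $1\le(1-h_i)^{-1}\le1+K^2|x_i|^2$.

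Lemma 1(a) now yields, for distinct $i,j\in N$,
$$H_{ij}=\frac{G_{ij}}{(1+\pi_ic_i)(1+\pi_jc_j)}+O_\prec(n^{-1}),\qquad \frac1{1-h_i}=1+\pi_ic_i+O_\prec(n^{-1/2}).\tag{23}$$

**Step 2: consistency.** By (23), $\hat\chi$ is Lipschitz in $\hat q$ with constant $O_\prec(\beta^{-3})$. By (20), replacing $\hat q$ with $q$ changes it by $o_{\mathbb P}(1)$. Make this replacement, and put $Y_{ij}=n\hat w_i\hat w_jH_{ij}^2-\chi_n$.

For $i\in N$, define
$$e_i^\circ=y_i-x_i^\top\theta_S-mc_i\eta_i,\qquad w_i^\circ=\frac{\tau_\beta(|e_i^\circ|-q)\,|\eta_i|}{1+mc_i\psi'(e_i^\circ)}.$$
By (8) and (10), $R_i=|e_i^\circ|+O_\prec(n^{-1/2})$. Together with (10) and (23), this gives
$$Y_{12}=nw_1^\circ w_2^\circ G_{12}^2-\chi_n+O_\prec(\beta^{-3}n^{-1/2}),\qquad Y_{12}\prec\beta^{-2}.$$
The same holds for $Y_{34}$.

The change of variables $y_i=x_i^\top\theta_S+e_i^\circ+mc_i\psi(e_i^\circ)$ has Jacobian $1+mc_i\psi'(e_i^\circ)$. Thus
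$$\mathbb E[w_i^\circ\mid Z_S,x_i]=\omega_S(x_i)+O_\prec(\beta).$$
Given $Z_S$, the main terms of $Y_{12}$ and $Y_{34}$ are therefore independent, each with mean $\chi_S-\chi_n+O_\prec(\beta)$. By Lemma 2,
$$\mathbb E[Y_{12}Y_{34}]\prec n^{-1}+\beta^2+\beta^{-5}n^{-1/2}\prec n^{-1/12}.$$
Pairs that share an index contribute $O_\prec(\beta^{-4}/n)$ to $\mathbb E(n^{-2}\sum_{i\ne j}Y_{ij})^2$. This second moment therefore tends to zero, and $\hat\chi-\chi_n\to0$ in probability.

**Step 3: the PAC guarantee.** Fix $\varepsilon>0$ and define the deterministic ranks
$$k^\pm=\big\lceil n(1-\alpha)+(z_{1-\delta}\sigma_n\pm\varepsilon)\sqrt n\,\big\rceil.$$
With probability tending to one, $k^-\le\hat k\le k^+$, and hence $\mathrm{cov}_{k^-}\le\mathrm{cov}_{\hat k}\le\mathrm{cov}_{k^+}$. Theorem 1 gives
$$\mathbb P\{\mathrm{cov}_{k^\pm}\ge1-\alpha\}=\Phi(z_{1-\delta}\pm\varepsilon/\sigma_n)+o(1).$$
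Since $\sigma_n^2\ge\alpha(1-\alpha)$, letting $\varepsilon\downarrow0$ proves the PAC statement.

The same comparison gives $\mathrm{cov}_{\hat k}=1-\alpha+O_{\mathbb P}(n^{-1/2})$. For the Jackknife, $\mathrm{cov}_{\hat k}=F_D(R_{(\hat k)})$, so (6) gives the statement about the half-width. ∎
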